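# Memorization in Inverse Multiobjective Optimization with Quadratic Objectives: Capacity, Constructions, and Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many decisions in $\mathbb R^n$ can be made Pareto optimal for $p\le n$ strongly convex quadratic objectives. The problem is unconstrained, the weights are hidden, and the conditioning of the objectives is unrestricted. A parameter count shows that almost no data set of more than $U=pn(n+3)/(2(n-p+1))$ decisions can be fitted. We prove that this count is asymptotically attained. If $n\le 2p$, almost every set of at most $(1-13/p)U$ decisions can be fitted exactly. For $p=n$, this is about $n^3/2$ decisions. If $n>2p$, the same number is attained on an open set of data, and three quarters of it almost everywhere. As a consequence, $\sqrt{K/2}+O(1)$ quadratic objectives are necessary and sufficient for inverse multiobjective optimization with $K$ learned weights to have the same infimum as K-means on every data set in every dimension. If the weights are fixed before the data are seen, at least $K/2$ objectives are necessary.

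## 1. Introduction

An analyst who studies an expert's decisions often assumes that they trade off a few criteria, such as risk and return. The weights behind each decision are not recorded. The analyst therefore looks for objectives whose Pareto optimal set passes through the observations.

Dong & Zeng (2020) formalize this task as the inverse multiobjective optimization problem (IMOP). Two of their results describe what the model can express. Their Theorem 4.3 shows, under strong convexity and an injectivity condition, that the Pareto optimal set of $p$ objectives is a $(p-1)$-dimensional manifold. Their Proposition 4.1 shows that IMOP with quadratic objectives contains K-means clustering. That statement does not count the objectives, and the direct construction uses one per cluster. How far it can be improved depends on the following question:

*How many arbitrary decisions can $p$ convex quadratic objectives explain?*

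The objectives have $pn(n+3)/2$ coefficients. Each decision imposes $n$ equations and brings $p-1$ unknown weights. This suggests the answer
$$U(n,p)=\frac{pn(n+3)}{2(n-p+1)}.$$
However, the equations are nonlinear and could be dependent or have no real solution. Moreover, every Hessian must be positive definite and every weight nonnegative. We show that when $p\le n\le 2p$, these requirements asymptotically cost nothing, for almost every data set.

**Related works** The closest result we know is due to Gebken & Peitz (2019). They take the weights as given, so the optimality conditions are linear in the coefficients. For quadratics, their count yields a nonzero objective vector that makes the data Pareto *critical* whenever $N<p(n+3)/2$. These objectives need not be convex, and the data need not be Pareto optimal. The quantity $U$ exceeds their count by the factor $n/(n-p+1)$. Pareto optimal sets of given convex quadratics are described by Toure et al. (2019) and Auger et al. (2026).

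In algebraic geometry, a rational normal curve passes through $n+3$ general points of $\mathbb P^n$. Landesman (2016) extends such interpolation to varieties of minimal degree, and Landesman & Patel (2016, §9.4) ask whether it holds for determinantal varieties. Our Pareto optimal sets are real pieces of special determinantal varieties. We prove an asymptotic interpolation statement for this family only.

Ellipsoid fitting offers a contrast. For Gaussian points, positive semidefiniteness lowers the threshold from the parameter count $n^2/2$ to $n^2/4$ (Misiakiewicz & Wen, 2026; de la Cerda et al., 2026; Koehler & Sohn, 2026).

We borrow several ideas. Checking the rank of a Jacobian at a special configuration is standard in interpolation theory (Alexander & Hirschowitz, 1995). Combining full rank with rescaling appears in work on the memory capacity of neural networks (Madden & Thrampoulidis, 2024). Encoding a recursion in a linear system follows Valiant (1979).

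**Our contributions** First, we show that any triangular system of bilinear equations with a regular solution yields strongly convex objectives. Second, we construct such systems that use nearly all of their coefficients. With a separate argument for $n>2p$, this gives the capacity bounds of Theorem 3.6. Third, we determine, up to an additive constant, how many quadratic objectives reproduce the K-means value when the weights are learned (Theorem 4.2).

## 2. Problem Setting

### 2.1. Quadratic Decision Making Problem

Consider
$$\min_{x\in\mathbb R^n}\ \{f_1(x),\dots,f_p(x)\},\qquad f_a(x)=\tfrac12x^TQ_ax+c_a^Tx,\qquad Q_a\succ0 .$$
The parameter $\theta=(Q_a,c_a)_{a\in[p]}$ ranges over an open convex cone $\Theta_{n,p}$ of dimension $pn(n+3)/2$.

Let $\mathscr W_p=\{w\in\mathbb R^p_+:\mathbf 1^Tw=1\}$, and write $Q(w)=\sum_aw_aQ_a$ and $c(w)=\sum_aw_ac_a$. The weighted sum of the objectives has the unique minimizer
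$$S(w,\theta)=-Q(w)^{-1}c(w).$$
By strict convexity, the Pareto optimal set is $X_P(\theta)=\{S(w,\theta):w\in\mathscr W_p\}$ (Dong & Zeng, 2020, Remark 2.1).

### 2.2. Rationalizable Decisions

For data $Y=(y^{(1)},\dots,y^{(N)})$, the empirical risk of IMOP is
$$M^N(\theta)=\frac1N\sum_{i\in[N]}\operatorname{dist}\big(y^{(i)},X_P(\theta)\big)^2 .$$
Its population counterpart is denoted by $M(\theta)$.

**Definition 2.1** (Capacity). The data are *$p$-rationalizable* if $M^N(\theta)=0$ for some $\theta\in\Theta_{n,p}$. Let $\mathcal R_N\subseteq\mathbb R^{nN}$ be the set of such data. Then $N_{\rm ae}(n,p)$ is the largest $N$ for which $\mathcal R_N$ has full Lebesgue measure, and $N_{\rm pos}(n,p)$ is the largest $N$ for which it has positive measure.

Both properties pass to smaller $N$, and $N_{\rm ae}\le N_{\rm pos}$. The set $\mathcal R_N$ is the image of $\Theta_{n,p}\times\mathscr W_p^N$ under the rational map
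$$\Phi_N(\theta,w^{(1)},\dots,w^{(N)})=\big(S(w^{(i)},\theta)\big)_{i\in[N]},$$
so it is semialgebraic. A semialgebraic set either has an interior point or has a closure of measure zero (Bochnak et al., 1998, Chapter 2).

**Remark 2.1.** (i) Rationalizability is invariant under invertible affine maps. (ii) The union of a $p$-rationalizable set and a $p'$-rationalizable set is $(p+p')$-rationalizable, since weights may vanish. (iii) The objectives $\frac12\|x-v_a\|^2$ have Pareto optimal set $\operatorname{conv}\{v_1,\dots,v_p\}$. Hence every finite set of affine dimension less than $p$ is $p$-rationalizable, and we study capacity only for $p\le n$. (iv) A closed convex feasible set with the data in its interior does not affect whether the data are Pareto optimal.

## 3. Capacity of the Quadratic Model

All proofs are given in the supplementary material below.

### 3.1. An Upper Bound

**Proposition 3.1.** If $p\le n$, then $N_{\rm pos}(n,p)\le U(n,p)$.

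### 3.2. Fitting Almost Every Data Set

We first remove the positivity requirements.

**Definition 3.1** (Triangular system). Fix constants $\delta_j\ge0$ and put $y_0=1$. A *triangular system* consists of the functions
$$B_j(\omega,y)=\delta_jy_j+\sum_{l=0}^{j-1}L_{jl}(\omega)\,y_l,\qquad j\in[n],$$
where each $L_{jl}$ is an affine function of a hidden vector $\omega\in\mathbb R^{p-1}$. A *regular solution* for $Y$ is a zero of the map
$$(L,\omega^{(1)},\dots,\omega^{(N)})\mapsto\big(B_j(\omega^{(i)},y^{(i)})\big)_{i,j}\in\mathbb R^{nN}$$
at which the derivative is surjective.

**Lemma 3.2.** If $Y$ admits a regular solution, then $Y$ is $p$-rationalizable.

The key step is to view a triangular matrix as a limit of symmetric matrices with rescaled rows.

**Theorem 3.3.** Let $5\le p\le n$. Then $N_{\rm ae}(n,p)\ge(p-4)(2p-7)$. If moreover $n\le2p-4$, then
$$N_{\rm ae}(n,p)\ \ge\ (p-4)\left\lfloor\frac{(n-2)(n-3)}{2(n-p+1)}\right\rfloor .$$

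Row $j$ of a triangular system has about $pj$ coefficients, so the rows are very unequal. The proof uses the hidden weights to link them into $n-p+1$ chains. Each chain evaluates a polynomial by Horner's rule and pools the coefficients of its rows into one scalar interpolation problem. We then balance the chains by splitting an interval of integers into sets with nearly equal sums.

**Remark 3.1.** The construction depends on the data and gives no bound on the condition numbers of the $Q_a$.

### 3.3. The Case of Few Objectives

When $n$ is much larger than $2p$, there are too many chains to balance. We then use the objectives in pairs.

**Lemma 3.4.** Every affinely independent set is $2$-rationalizable. Consequently, $N_{\rm ae}(n,p)\ge\lfloor p/2\rfloor(n+1)$.

On an open set of data, each pair can fit more decisions with help from the weights of the other objectives.

**Theorem 3.5.** If $2\le p\le n$ and $n\ge2p-4$, then
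$$N_{\rm pos}(n,p)\ \ge\ \left\lfloor\frac p2\right\rfloor\left(2+\left\lfloor\frac{n^2}{n-p+2}\right\rfloor\right).$$

### 3.4. Tightness of the Parameter Count

Combining these bounds gives the main result.

**Theorem 3.6** (Capacity). Let $p\le n$, and put $\alpha=p/n$ and $U=U(n,p)$.

**(i)** In all cases, $(1-13/p)\,U\le N_{\rm pos}(n,p)\le U$.

**(ii)** If $n\le2p$, then $(1-13/p)\,U\le N_{\rm ae}(n,p)\le U$.

**(iii)** If $n\ge2p$, then $N_{\rm ae}(n,p)\ge(1-13/p)\,\beta\,U$, where $\beta=\max\{1-\alpha,\,4\alpha(1-\alpha)\}\ge3/4$.

In particular, $N_{\rm ae}(n,n)=n^3/2+O(n^2)$. The ratio $N_{\rm ae}/U$ also tends to one when $p\to\infty$ and $p/n\to0$. When $p/n$ tends to a limit in $(0,1/2)$, we determine $N_{\rm ae}$ only up to an asymptotic factor of at most $4/3$.

## 4. Connections with Generalization and Clustering

### 4.1. Connection with Generalization

**Corollary 4.1.** Let $p\le n$, and draw $N$ decisions independently from a distribution with a density and bounded support.

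**(i)** If $N\le N_{\rm ae}(n,p)$, then for each $\delta>0$ there is a nonrandom compact convex set $\Theta\subset\Theta_{n,p}$ such that $\min_\Theta M>0$, while $\min_\Theta M^N=0$ with probability at least $1-\delta$.

**(ii)** If $N>U(n,p)$, then almost surely $\inf_{\Theta_{n,p}}M^N>0$.

Thus, below the capacity, the existence of a perfect fit cannot distinguish a rational expert from pure noise.

### 4.2. Connection with Clustering

Problem (3) of Dong & Zeng (2020) fixes weights $w^{(1)},\dots,w^{(K)}$ and minimizes
$$M_K^N(\theta)=\frac1N\sum_{i\in[N]}\min_{k\in[K]}\|y^{(i)}-S(w^{(k)},\theta)\|^2 .$$
We speak of *learned weights* when the $w^{(k)}$ are optimized too. The model *reproduces K-means* if its infimum equals the optimal K-means value on every finite data set.

Let $p_{\rm learn}(K)$ be the least $p$ for which this happens in every dimension with learned weights. Let $p_{\rm fix}(K)$ be the least $p$ for which it happens in every dimension with some weights chosen before the data.

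**Theorem 4.2.** **(i)** For $p\le n$, the model with learned weights reproduces K-means in $\mathbb R^n$ if and only if $K\le N_{\rm ae}(n,p)$.

**(ii)** For every $K\ge1$,
$$\sqrt{K/2}-\tfrac14<p_{\rm learn}(K)\le\big\lceil\sqrt{K/2}\,\big\rceil+4,\qquad\quad K/2\le p_{\rm fix}(K)\le K .$$

**(iii)** With learned weights and $p=\lceil2\sqrt K\,\rceil$, the K-means value is always attained.

**Remark 4.1.** With fixed weights, the number of objectives in the direct reduction from K-means can therefore at best be halved. With learned weights, it drops to the order of $\sqrt K$. These are statements about representation, and we do not claim a new hardness result.

## 5. Conclusion

We showed that strongly convex quadratics with hidden weights fit asymptotically as many decisions as their parameter count allows. This holds for almost all data when $p\le n\le2p$, and for an open set of data whenever $p\le n$. Two questions remain open. One is whether convexity costs a constant fraction of the almost-everywhere capacity when $p/n$ tends to a limit in $(0,1/2)$. The other is how the capacity depends on a bound on the condition numbers.

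## Supplementary Material

### A. Proof of Proposition 3.1

The map $\Phi_N$ is smooth, and its domain has dimension $pn(n+3)/2+N(p-1)$. If $N>U$, this is less than $nN$, so the image has measure zero. ∎

### B. Proof of Lemma 3.2

Perturb the system to
$$B_j^{\varepsilon,\eta}(\omega,y)=B_j(\omega,y)+\varepsilon y_j+\sum_{l=j+1}^n\eta^{\,l-j}L_{lj}(\omega)\,y_l .$$
This is polynomial in all its arguments and equals $B_j$ at $\varepsilon=\eta=0$. By the implicit function theorem, there is $\varepsilon_0>0$ such that, for all $\varepsilon,\eta\in[0,\varepsilon_0]$, the equations $B_j^{\varepsilon,\eta}(\omega^{(i)},y^{(i)})=0$ have a solution $(L,\omega^{(1)},\dots,\omega^{(N)})$ in one fixed bounded set. Fix a simplex in $\mathbb R^{p-1}$, with vertices $v_1,\dots,v_p$, that contains every $\omega^{(i)}$ arising in this way.

Take $\varepsilon=\varepsilon_0$ and $\eta\in(0,\varepsilon_0]$. From the corresponding solution, define a symmetric matrix $\hat Q(\omega)$ and a vector $\hat c(\omega)$ by
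$$\hat Q_{jj}=\eta^j(\delta_j+\varepsilon_0),\qquad \hat Q_{jl}=\hat Q_{lj}=\eta^jL_{jl}(\omega)\quad(1\le l<j),\qquad \hat c_j=\eta^jL_{j0}(\omega).$$
The $j$th entry of $\hat Q(\omega)y+\hat c(\omega)$ is $\eta^jB_j^{\varepsilon_0,\eta}(\omega,y)$. Hence
$$\hat Q(\omega^{(i)})y^{(i)}+\hat c(\omega^{(i)})=0,\qquad i\in[N].\tag{1}$$

Let $D=\operatorname{diag}(\eta^{-j/2})_{j\in[n]}$. The diagonal entries of $D\hat Q(v_a)D$ are at least $\varepsilon_0$. For $l<j$, its $(j,l)$ entry is $\eta^{(j-l)/2}L_{jl}(v_a)$, which tends to zero with $\eta$ because $L$ stays bounded. So for small $\eta$, all the matrices $Q_a:=\hat Q(v_a)$ are positive definite.

Put $c_a=\hat c(v_a)$, and let $w^{(i)}\in\mathscr W_p$ be the barycentric coordinates of $\omega^{(i)}$. Since $\hat Q$ and $\hat c$ are affine, (1) says that $y^{(i)}=S(w^{(i)},\theta)$. ∎

### C. Proof of Theorem 3.3

Put $m=n-3$, $q=p-4$, and $r=m-q=n-p+1$.

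**Lemma C.1.** Suppose $[m]$ is partitioned into $r$ nonempty parts, each with sum at least $T$. Then almost every data set of size $N\le qT$ admits a regular solution.

*Proof.* **The system.** Name the coordinates $y=(s,t,z_1,\dots,z_{n-2})$. For $j\in[m]$, row $j+3$ may then use $1,s,t,z_1,\dots,z_j$ with coefficients affine in $\omega$.

Let $A\subset[m]$ consist of the elements that are not the largest in their part, so that $|A|=q$. Name the $p-1=q+3$ hidden variables $\sigma,\tau,\rho$ and $(\omega_a)_{a\in A}$. Take $\delta_1=\delta_2=1$ and all other $\delta_j=0$. The first three rows are
$$B_1=s-\sigma,\qquad B_2=t-\tau,\qquad B_3=\rho-\tau s .$$
For $a\in A$, define
$$E_a=\omega_a-(\sigma-a)z_a,\qquad F_a=\omega_at-(\rho-a\tau)z_a .$$
For each part $R=\{j_1<\dots<j_k\}$, set
$$B_{j_h+3}=E_{j_h}-F_{j_{h-1}},\qquad h\in[k],$$
where $E_{j_k}$ and $F_{j_0}$ are read as zero. This system is triangular. At any point $y$, all its rows vanish for
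$$\sigma=s,\qquad\tau=t,\qquad\rho=st,\qquad\omega_a=(s-a)z_a.\tag{2}$$
Use (2) at every data point. It remains to show that the derivative is surjective.

**Reduction to scalar interpolation.** Suppose first-order changes of all rows at all data points are prescribed. The Jacobian of $(B_1,B_2,B_3)$ in $(\sigma,\tau,\rho)$ is invertible, so varying these variables matches the first three rows. Subtract the effect of this variation from the remaining targets. The variations used below do not affect the first three rows.

We may vary row $j+3$ by any combination of the terms $\omega_az_l$ with $a\in A$ and $l\le j$. By (2), this changes the row by the values of an arbitrary polynomial in
$$H_j=\operatorname{span}\{(s-a)z_az_l:\ a\in A,\ l\in[j]\}.$$
We may also vary each $\omega_a$ freely at each data point. To first order, this affects only the rows of the part containing $a$. The parts can therefore be treated separately.

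Fix a part $R=\{j_1<\dots<j_k\}$. Identify polynomials with their vectors of values on the data, and multiply vectors entrywise. Let $\xi_h\in\mathbb R^N$ be the variation of $\omega_{j_h}$ for $1\le h<k$, and put $\xi_0=\xi_k=0$. Given targets $b_1,\dots,b_k\in\mathbb R^N$, we must solve
$$\xi_h-t\,\xi_{h-1}+g_h=b_h,\qquad g_h\in H_{j_h},\quad h\in[k].$$
The first $k-1$ equations determine $\xi_1,\dots,\xi_{k-1}$. The last then becomes
$$\sum_{h=1}^kt^{k-h}g_h=\sum_{h=1}^kt^{k-h}b_h .$$
So it suffices that evaluation on the data maps the polynomial space $H_R=\sum_ht^{k-h}H_{j_h}$ onto $\mathbb R^N$.

**The dimension of $H_R$.** A monomial $z_az_l$ occurs in at most two generators of $H_j$, those indexed by $(a,l)$ and $(l,a)$. If there are two, their factors $s-a$ and $s-l$ are linearly independent. Hence $\dim H_j=qj$. No $H_j$ involves $t$, so the sum defining $H_R$ is direct, and
$$\dim H_R=q\sum_{j\in R}j\ \ge\ N .$$

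Choose linearly independent $\varphi_1,\dots,\varphi_N\in H_R$. The determinant $\det(\varphi_l(y^{(i)}))_{i,l}$ is a nonzero polynomial in the data, by induction on $N$ and expansion along the last row. Outside the zero sets of these $r$ polynomials, one for each part, the solution is regular. ∎

The next lemma is a covering form of the equal-sum partition theorem of Straight & Schillo (1979). We include a proof.

**Lemma C.2.** Let $m,r\ge0$ and $T\ge\max\{m,1\}$ be any integers with $rT\le m(m+1)/2$. Then $[m]$ contains $r$ disjoint sets, each with sum at least $T$.

*Proof.* We use induction on $m$. The case $r=0$, which includes $m=0$, is trivial. For $r\ge1$, we may increase $T$ to $\lfloor m(m+1)/(2r)\rfloor$.

*Case $T=m$.* Take $\{m\}$ and the pairs $\{j,m-j\}$ with $1\le j<m/2$. These are $\lfloor(m+1)/2\rfloor\ge r$ sets.

*Case $T\ge2m$.* Here $4r\le m+1$. Split the largest $2r$ numbers into $r$ pairs of sum $2m-2r+1$. With $m'=m-2r\ge2r-1$, the remaining demand of each set is
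$$T-(2m-2r+1)=\lfloor m'(m'+1)/(2r)\rfloor\ge m'\ge1 .$$
Apply the induction hypothesis to $[m']$, and add one pair to each resulting set.

*Case $m<T<2m$.* Put $m'=T-m-1<T/2$. The numbers $m'+1,\dots,m$ form pairs of sum $T$, with $T/2$ left over if $T$ is even. Suppose $r'\ge1$ sets are still needed after taking these pairs. If $T$ is odd, then $r'T\le m'(m'+1)/2$, and induction applies. If $T$ is even, then $(2r'-1)T/2\le m'(m'+1)/2$. Induction gives $2r'-1$ disjoint subsets of $[m']$ with sums at least $T/2$. Adjoin the set $\{T/2\}$ and merge the sets in pairs. ∎

*Proof of Theorem 3.3.* Return to $m=n-3$, $q=p-4$, and $r=m-q$.

If $n\ge2p-4$, then $m\ge2q+1$. Partition $[m]$ into the pairs $\{j,2q+1-j\}$ for $j\in[q]$ and the singletons $\{j\}$ for $j>2q$. This gives $r$ parts with $T=2q+1$.

If $n\le2p-4$, then $2r\le m+1$, so $T=\lfloor m(m+1)/(2r)\rfloor\ge m$. Apply Lemma C.2 and add any unused numbers to one of the sets. Again $T\ge2q+1$, because
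$$m(m+1)-2r(2q+1)=(m-2q)(m-2q-1)\ge0 .$$

In both cases, Lemmas C.1 and 3.2 give $N_{\rm ae}\ge qT$. ∎

### D. Proofs of Lemma 3.4 and Theorem 3.5

Both proofs use the pair
$$Q_1=\operatorname{diag}(1,\dots,n),\qquad Q_2=Q_1+I,\qquad c_1=c_2=-\mathbf 1.\tag{3}$$
Its minimizer for the weights $(1-t,t)$ is $x(t)=(1/(t+j))_{j\in[n]}$. Write $\Pi(t)=\prod_{j\in[n]}(t+j)$, and let $e_j$ denote the unit vectors.

*Proof of Lemma 3.4.* A nonzero affine function of $x(t)$ has the form $P(t)/\Pi(t)$ with $P\neq0$ and $\deg P\le n$. Hence any $n+1$ points of the curve are affinely independent. Remark 2.1(i) gives the first claim. For the second, split the data into groups of $n+1$ points, which are affinely independent for almost all data, and use Remark 2.1(ii). ∎

*Proof of Theorem 3.5.* Put $u=p-2$ and $v=n-u\ge u$. Let
$$d=\lfloor un/v\rfloor,\qquad k=n+2+d=2+\lfloor n^2/v\rfloor,\qquad N=\lfloor p/2\rfloor k,$$
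and fix distinct $t_1,\dots,t_k\in[0,1]$.

**Step 1: reduction to one pair.** Extend $\Phi_N$ rationally to all symmetric $Q_a$ and all real weights with sum one. If its derivative is surjective at one point, it is surjective on a dense open set. That set contains a point with positive definite $Q_a$ and positive weights, so $\mathcal R_N$ then has an interior point.

Call $\theta$ *good for $(a,a')$* if the following holds at the $k$ weights $(1-t_i)e_a+t_ie_{a'}$: the map $\Phi_k$ is defined, and its derivative with respect to $Q_a,c_a,Q_{a'},c_{a'}$ and the weights is surjective. This is a Zariski-open condition on $\theta$.

Suppose some $\theta$ is good for $(1,2)$. By symmetry, a generic $\theta$ is then good for all of $(1,2),(3,4),\dots$ at once. Place $k$ weights on each of these pairs. Since $S(w,\theta)$ does not depend on objectives of weight zero, the derivative of $\Phi_N$ is block diagonal with surjective blocks. It therefore suffices to find one $\theta$ that is good for $(1,2)$.

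**Step 2: the cokernel.** Use (3). For $b\in[u]$, take $c_{b+2}=e_{v+b}$ and $Q_{b+2}=\mu G_b$, where $\mu\ne0$ and the symmetric matrices $G_b$ are chosen below. Differentiating $Q(w)x+c(w)=0$ gives
$$-Q(w)\dot x=\sum_{a=1}^2w_a(\dot Q_ax+\dot c_a)+\sum_{a=1}^p\dot w_a(Q_ax+c_a).\tag{4}$$
Suppose $(\zeta_1,\dots,\zeta_k)\in(\mathbb R^n)^k$ is orthogonal to every tuple of right-hand sides of (4) at $t_1,\dots,t_k$. We must show that it is zero.

Consider the first sum in (4) as a function of $t$. Varying $c_1,c_2$ produces $e_l$ and $te_l$. Taking $\dot Q_1=\dot Q_2=e_le_l^T$ produces $e_l/(t+l)$. For $j\ne l$, taking $(1-t)\dot Q_1+t\dot Q_2=(t+l)(e_je_l^T+e_le_j^T)$ produces
$$e_j+e_l+(l-j)\,e_l/(t+j).$$
So each coordinate can independently be any element of
$$\operatorname{span}\Big\{1,\,t,\,\tfrac1{t+1},\dots,\tfrac1{t+n}\Big\}=\{P/\Pi:\deg P\le n+1\}.$$

By Lagrange interpolation, $\sum_iF(t_i)/\prod_{i'\ne i}(t_i-t_{i'})=0$ whenever $\deg F\le k-2$. Comparing dimensions, we obtain
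$$\zeta_i=\frac{\Pi(t_i)}{\prod_{i'\ne i}(t_i-t_{i'})}\,Z(t_i)$$
for an $\mathbb R^n$-valued polynomial $Z$ of degree less than $d$. If $u=0$, then $d=0$ and we are done.

Otherwise, take $\dot w=e_{b+2}-w$ at the $i$th weight alone. This gives $Z(t_i)^T(\mu G_bx(t_i)+e_{v+b})=0$. After multiplication by $\Pi$, the left side is a polynomial of degree less than $n+d<k$ that vanishes at all $k$ nodes. Hence, identically,
$$Z_{v+b}(t)+\mu\sum_{l\in[n]}\frac{(G_bZ(t))_l}{t+l}=0 .$$
Taking residues and polynomial parts yields
$$(G_bZ(-l))_l=0,\qquad Z_{v+b}+\mu\Lambda_b(Z)=0\qquad(l\in[n],\ b\in[u]),\tag{5}$$
where the linear maps $\Lambda_b$ do not depend on $\mu$. If the linear system (5) has only the zero solution at $\mu=0$, the same holds for all small $\mu$.

**Step 3: choice of $G_b$.** Define $\pi_b:[n]\to[v]$ by the congruences modulo $v$
$$\pi_b(l)\equiv b-l\quad(l\le v),\qquad\quad\pi_b(l)\equiv(l-v-1)u+b\quad(l>v).$$
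Let $G_b$ have ones at the positions $(l,\pi_b(l))$ and $(\pi_b(l),l)$, and zeros elsewhere. Since $\pi_b$ is an involution on $[v]$, row $l$ has exactly one nonzero entry among the first $v$ columns, in column $\pi_b(l)$.

At $\mu=0$, system (5) says that $Z_j=0$ for $j>v$, and that $Z_{\pi_b(l)}(-l)=0$ for all $b$ and $l$. Each $j\in[v]$ equals $\pi_b(l)$ for exactly $u$ pairs $(b,l)$ with $l\le v$. It also equals $\pi_b(l)$ for at least $\lfloor u^2/v\rfloor$ pairs with $l>v$, since $(l-v-1)u+b$ runs through $[u^2]$. All these pairs have different $l$, because $u\le v$.

Thus $Z_j$ has at least $u+\lfloor u^2/v\rfloor=d$ distinct roots, and so it vanishes. Hence $Z=0$. ∎

### E. Proof of Theorem 3.6

The upper bounds follow from Proposition 3.1. The lower bounds are trivial for $p\le13$, so let $p>13$ and put $r=n-p+1$.

If $n\le2p-4$, then $2r\le n-2$, so the floor in Theorem 3.3 is at least $(n-2)(n-4)/(2r)$. Therefore
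$$N_{\rm ae}/U\ge(1-4/p)(1-9/n)\ge1-13/p .$$

Now let $n\ge2p-4$. Since $r\ge(1-\alpha)n$, Theorem 3.3 and Lemma 3.4 give, respectively,
$$N_{\rm ae}/U\ge(1-4/p)^2(1-3/n)\,4\alpha(1-\alpha)\ge(1-11/p)\,4\alpha(1-\alpha),$$
$$N_{\rm ae}/U\ge(1-1/p)(1-2/n)(1-\alpha)\ge(1-3/p)(1-\alpha).$$
These prove (iii). If also $n\le2p$, then $4\alpha(1-\alpha)\ge1-16/n^2\ge1-2/p$, which completes (ii).

Finally, Theorem 3.5 and $r+1\ge p/2$ give
$$N_{\rm pos}/U\ge\Big(1-\frac1p\Big)\Big(1-\frac1{r+1}\Big)\Big(1-\frac3n\Big)\ge1-\frac6p .$$
Together with (ii), this proves (i). ∎

### F. Proofs for Section 4

*Proof of Corollary 4.1.* (i) Write $\Theta_{n,p}$ as an increasing union of compact convex sets. Almost surely $Y\in\mathcal R_N$, so one member $\Theta$ of the union contains an exact fit with probability at least $1-\delta$. Every $X_P(\theta)$ is compact and has measure zero, because $p-1<n$. Hence the continuous function $M$ is positive, and so is its minimum over $\Theta$.

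(ii) We have $\inf M^N=\operatorname{dist}(Y,\mathcal R_N)^2/N$. The set $\mathcal R_N$ is semialgebraic and has measure zero, so its closure also has measure zero. ∎

*Proof of Theorem 4.2.* (i) With learned weights, the available tuples of centroids form exactly the set $\mathcal R_K$. If $K\le N_{\rm ae}$, this set is dense. The K-means objective is continuous in the centroids, so the two infima agree.

If $K>N_{\rm ae}$, the complement of $\mathcal R_K$ is semialgebraic and has positive measure. It therefore has an interior point $Y$, which we may take to consist of $K$ distinct decisions. The K-means value of $Y$ is zero. If the infimum over $\mathcal R_K$ were also zero, then after reordering, a sequence of tuples in $\mathcal R_K$ would converge to $Y$. This is impossible, because $\mathcal R_K$ is invariant under reordering.

(ii) Let $q=\lceil\sqrt{K/2}\,\rceil$ and $p=q+4$. If $n<p$, Remark 2.1(iii) applies. Otherwise, Theorem 3.3 gives $N_{\rm ae}\ge q(2q+1)\ge K$, and (i) applies.

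Conversely, if $p$ objectives reproduce K-means in dimension $2p$, then (i) and Proposition 3.1 give
$$K\le U(2p,p)=\frac{p^2(2p+3)}{p+1}\le p(2p+1)<2\big(p+\tfrac14\big)^2 .$$

For fixed weights, $K$ objectives $\frac12\|x-x_k\|^2$ with the weights $e_1,\dots,e_K$ produce any centroids $x_1,\dots,x_K$. For the lower bound, take $n=1$, so that $\theta$ has $2p$ coordinates. If $2p<K$, the available tuples and their reorderings form a semialgebraic set of measure zero in $\mathbb R^K$. The argument in (i) then gives data on which the infima differ.

(iii) We show by induction that, for $p\ge2$, every set of at most $p^2/4$ points is $p$-rationalizable. If its affine dimension is less than $p$, use Remark 2.1(iii). Otherwise it contains $p+1$ affinely independent points, which forces $p\ge5$. Two objectives rationalize these points by Lemma 3.4. At most $p^2/4-p-1\le(p-2)^2/4$ points remain, and the other $p-2$ objectives rationalize them by induction. Remark 2.1(ii) completes the induction. Applying the claim to an optimal set of K-means centroids proves (iii). ∎
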